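\documentclass[notitlepage,amsmath,amssymb,aps,pra,10pt,letterpaper]{revtex4-1}
\usepackage{amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\trnorm}[1]{\left\|#1\right\|_{\mathrm{tr}}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ot}{\otimes}
\newcommand{\eps}{\epsilon}
\newcommand{\enc}{\mathsf{Enc}}
\newcommand{\dec}{\mathsf{Dec}}

\begin{document}
\title{Quantum Shannon Impossibility from a Single Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lai and Chung proved that encrypting $n$ qubits with correctness error $\gamma$ and secrecy error $\eps$, against an adversary who may be entangled with the message, takes at least $2n+\log(1-\gamma-\sqrt{2\eps})$ bits of classical key.
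We give a short proof of this theorem, with the same constants, by writing down one test that tries all keys at once.
Beyond the basic property of the trace distance, the analysis needs only Jensen's inequality and the fact that inversion reverses the order of positive definite matrices.
With a different value of its parameter, the test also yields a sharper bound for $\gamma+\eps<1$.
That bound is optimal for fixed errors as $n\to\infty$, when secrecy is measured by the distance to a fixed state and ciphertexts may be longer than messages.
\end{abstract}

\maketitle

\section{Introduction}

Shannon showed that a perfectly secret and perfectly correct cipher has at least as many keys as messages~\cite{Shan49}.
The bound survives small errors for an elementary reason, explained by Dodis~\cite{Dodis12}.
An adversary can decrypt with every key and check whether a given message appears.
The message that was encrypted almost always does, while an independent random message rarely does if the keys are few.

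For quantum messages the key length doubles.
Boykin and Roychowdhury~\cite{BR03} and Ambainis \emph{et al.}~\cite{AMTW00} showed that $2n$ classical key bits are necessary and sufficient to encrypt $n$ qubits perfectly.
Desrosiers and Dupuis~\cite{DD10} allowed a secrecy error $\eps$ against an entangled adversary.
Their bound on the key set $K$, in the form corrected in~\cite{LC19}, is
\begin{align}
\log|K|\geq 2n+2\log(1-\eps). \label{eq:DD}
\end{align}
Lai and Chung~\cite{LC19} allowed a correctness error $\gamma$ as well, and their main theorem states that
\begin{align}
\log|K|\geq 2n+\log\left(1-\gamma-\sqrt{2\eps}\right). \label{eq:LC}
\end{align}
Their proof, the only earlier one that we know, builds on~\cite{DD10}.
It compares an encrypted maximally-entangled state with a product state and attaches a key register to the latter by Uhlmann's theorem.
It then combines the Fuchs--van de Graaf inequalities, the monotonicity of fidelity, the operational characterization of conditional min-entropy, and a leakage chain rule.

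We keep the two states used in~\cite{DD10,LC19} and prove Eq.~(\ref{eq:LC}) by distinguishing them directly (Theorem~\ref{thm:main}).
The classical attack has to be modified, because the tests $P_k$ that try the individual keys need not commute.
We add them up, $S=\sum_kP_k$, and use the single test
\[
T=S\,(S+t\I)^{-1}
\]
for a suitable $t>0$.
It dominates every $P_k/(1+t)$, and Jensen's inequality bounds its acceptance probability on the product state.
These two estimates give the theorem.
No purification, fidelity or entropy is involved.

The idea of combining noncommuting tests through a function of their sum appears in the quantum OR bound of Harrow, Lin and Montanaro~\cite[Corollary~11]{HLM17}, which repaired a lemma of Aaronson~\cite{Aar06}.
That bound loses constant factors, which Eq.~(\ref{eq:LC}) does not allow.
We avoid the loss by using $s/(s+t)$, the basic example in L\"owner's theory of operator monotone functions~\cite[Ch.~V]{Bha97}.

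A slightly finer analysis of the same family of tests shows that, for $\gamma+\eps<1$,
\begin{align}
|K|\geq 4^nB(\gamma,\eps),\qquad
B(\gamma,\eps)=(1-\eps)\left(\sqrt{(1-\gamma)(1-\eps)}-\sqrt{\gamma\eps}\right)^2 \label{eq:sharp}
\end{align}
(Theorem~\ref{thm:sharp}).
At $\gamma=0$ this is Eq.~(\ref{eq:DD}).
For fixed errors, and with secrecy as in Def.~\ref{def:secrecy}, it is attained as $n\to\infty$ by schemes with $3n$-qubit ciphertexts (Theorem~\ref{thm:optimal}).
The form of $B$ was suggested by the sharpened Datta--Renner lemma of Regula, Lami and Datta~\cite[Theorem~5]{RLD25}, although we do not use that lemma.
Neither of these two additional theorems is needed for Eq.~(\ref{eq:LC}).

Section~\ref{sec:prelim} collects the facts that we use, and Sec.~\ref{sec:enc} recalls the definitions.
The theorems are proved in Sec.~\ref{sec:Shannon} and discussed in Sec.~\ref{sec:discussion}.

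\section{Preliminaries}\label{sec:prelim}

Quantum systems are finite-dimensional and logarithms are to base two.
A \emph{state} is a positive semidefinite operator of unit trace, and a \emph{quantum operation} is a completely positive trace-preserving map.
An operation on one subsystem is understood to act as the identity on the others.
A \emph{test} is an operator $T$ with $0\leq T\leq\I$; it accepts a state $\rho$ with probability $\tr(T\rho)$.
As in~\cite{LC19}, we put $\trnorm{X}=\frac12\tr\sqrt{X^\dag X}$.

We use three textbook facts. First, for a test $T$ and states $\rho,\sigma$,
\begin{align}
\tr(T\rho)-\tr(T\sigma)\leq\trnorm{\rho-\sigma}, \label{eq:test}
\end{align}
since the right side is the trace of the positive part of $\rho-\sigma$.
Second, for positive definite $X$ and $Y$,
\begin{align}
X\leq Y\quad\Longrightarrow\quad Y^{-1}\leq X^{-1}. \label{eq:inverse}
\end{align}
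Indeed, all eigenvalues of $X^{-1/2}YX^{-1/2}$ are at least $1$, so its inverse $X^{1/2}Y^{-1}X^{1/2}$ is at most $\I$.
Third, for $S\geq0$, a state $\sigma$, and a concave function $f$ on $[0,\infty)$,
\begin{align}
\tr\left(f(S)\sigma\right)\leq f\left(\tr(S\sigma)\right). \label{eq:jensen}
\end{align}
This is the ordinary Jensen inequality for the outcome of measuring the observable $S$ on $\sigma$.

\section{Quantum Encryption with Errors}\label{sec:enc}

The following definitions are those of~\cite{LC19}, with the security parameter suppressed.
The message, the ciphertext and the adversary's side information are held in systems $M$, $C$ and $E$, respectively.

\begin{definition}
An \emph{encryption scheme} on an $n$-qubit system $M$ consists of a finite set $K$ of classical keys, a probability distribution $(p_k)_{k\in K}$, and quantum operations $\enc_k:M\to C$ and $\dec_k:C\to M$ for each $k\in K$.
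We write $\enc=\sum_kp_k\enc_k$.
\end{definition}

The key distribution and the size of $C$ are arbitrary. (For an infinite key set our lower bounds would be trivial.)

\begin{definition}[Correctness]
A scheme has \emph{correctness error} $\gamma$ if every key $k$ and every state $\rho_{ME}$ satisfy
\[
\trnorm{\dec_k(\enc_k(\rho_{ME}))-\rho_{ME}}\leq\gamma .
\]
\end{definition}

\begin{definition}[Secrecy]\label{def:secrecy}
A scheme has \emph{secrecy error} $\eps$ if, for some fixed state $\Omega$ of $C$, every state $\rho_{ME}$ satisfies
\[
\trnorm{\enc(\rho_{ME})-\Omega\ot\rho_E}\leq\eps .
\]
\end{definition}

Lai and Chung also use a pairwise definition, which asks that $\trnorm{\enc(\rho_{ME})-\enc(\rho'_{ME})}\leq\eps$ whenever $\rho_E=\rho'_E$.
Taking $\rho'_{ME}=\ket0\bra0\ot\rho_E$ shows that it implies Def.~\ref{def:secrecy} with the same $\eps$.
Our lower bounds therefore hold under both definitions.

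\section{Quantum Shannon Impossibility}\label{sec:Shannon}

We begin with the theorem of Lai and Chung.

\begin{theorem}\label{thm:main}
Suppose that an encryption scheme on $n$ qubits has correctness error $\gamma$ and secrecy error $\eps$. Then
\[
|K|\geq4^n\left(1-\gamma-\sqrt{2\eps}\right).
\]
That is, Eq.~(\ref{eq:LC}) holds whenever its right side is defined.
\end{theorem}

\begin{proof}
Let $\Phi$ be the projector onto $2^{-n/2}\sum_{i\in\{0,1\}^n}\ket i_M\ket i_E$, and put
\[
\rho_k=\enc_k(\Phi),\qquad \rho=\sum_kp_k\rho_k,\qquad \sigma=\Omega\ot\I_E/2^n .
\]
Secrecy gives $\trnorm{\rho-\sigma}\leq\eps$.
Let $P_k$ be the test that decrypts with $k$ and checks for $\Phi$, so that $\tr(P_k\tau)=\tr(\Phi\,\dec_k(\tau))$ for every state $\tau$ of $CE$. Then
\[
\tr(P_k\rho_k)\geq1-\gamma,\qquad
\tr(P_k\sigma)=2^{-n}\tr\big(\Phi\,(\dec_k(\Omega)\ot\I_E)\big)=4^{-n},
\]
the first by correctness and Eq.~(\ref{eq:test}), the second because $\tr_E\Phi=\I_M/2^n$.
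Let $S=\sum_kP_k$ and $x=\tr(S\sigma)=|K|/4^n$.

For $0<\mu<1$, consider the function
\[
f(s)=\frac{\mu s}{1-\mu+\mu s}=1-\frac{1-\mu}{1-\mu+\mu s},\qquad s\geq0 .
\]
It is concave, takes values in $[0,1]$, and satisfies $f(s)\geq\mu s$ for $s\leq1$.
In particular, $T=f(S)$ is a test.
Since $S\geq P_k$, applying Eq.~(\ref{eq:inverse}) to the second expression for $f$ gives $T\geq f(P_k)\geq\mu P_k$ for every $k$. Hence
\begin{align}
\tr(T\rho)\geq\mu\sum_kp_k\tr(P_k\rho_k)\geq\mu(1-\gamma). \label{eq:accept}
\end{align}
On the other hand, $\tr(T\sigma)\leq f(x)$ by Eq.~(\ref{eq:jensen}). So Eq.~(\ref{eq:test}) yields
\[
\eps\geq\mu(1-\gamma)-f(x)=\mu(1-\gamma-x)-\mu^2\,\frac{x(1-x)}{x+(1-\mu)(1-x)} .
\]

If $x\geq1-\gamma$, there is nothing to prove. Otherwise take $\mu=1-\gamma-x\in(0,1)$.
Then $1-\mu\geq x$, so each of the two terms in the denominator is at least $x(1-x)$, and the fraction is at most $1/2$.
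Thus $\eps\geq\mu^2/2$, which says that $1-\gamma-x\leq\sqrt{2\eps}$.
\end{proof}

This completes the proof of Eq.~(\ref{eq:LC}).
A better bound follows if Jensen's inequality is applied only to the part that the two outcome distributions have in common.
For $\gamma+\eps<1$, define $\alpha,\theta\in[0,\pi/2)$ and $\beta$ by
\[
\gamma=\sin^2\alpha,\qquad\eps=\sin^2\theta,\qquad\beta=\alpha+\theta .
\]
Then $\beta<\pi/2$, and the function in Eq.~(\ref{eq:sharp}) is $B(\gamma,\eps)=(1-\eps)\cos^2\beta$.

\begin{theorem}\label{thm:sharp}
Suppose that an encryption scheme on $n$ qubits has correctness error $\gamma$ and secrecy error $\eps$, where $\gamma+\eps<1$. Then $|K|\geq4^nB(\gamma,\eps)$.
\end{theorem}

\begin{proof}
The errors are upper bounds and $B$ is continuous, so we may assume that $\gamma,\eps>0$.
Keep the notation of the previous proof, with $\mu\in(0,1)$ free, and put $y=x/(1-\eps)$.
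Fix an orthonormal eigenbasis of $S$, with eigenvalues $s_i$, and let $a_i$ and $b_i$ be the diagonal entries of $\rho$ and $\sigma$ in this basis.
Equation~(\ref{eq:test}), applied to the projector onto the basis vectors with $a_i>b_i$, gives $\sum_i\min(a_i,b_i)\geq1-\eps$.
So there is a probability distribution $(c_i)$ with $(1-\eps)c_i\leq\min(a_i,b_i)$, and in particular $\sum_ic_is_i\leq y$. Now
\begin{align}
\mu(1-\gamma)\stackrel{(a)}{\leq}\sum_ia_if(s_i)
\stackrel{(b)}{\leq}\eps+(1-\eps)\sum_ic_if(s_i)
\stackrel{(c)}{\leq}\eps+(1-\eps)f(y). \label{eq:refined}
\end{align}
Here $(a)$ is Eq.~(\ref{eq:accept}); $(b)$ holds because $f\leq1$ and the nonnegative numbers $a_i-(1-\eps)c_i$ sum to $\eps$; and $(c)$ holds because $f$ is concave and increasing.

Take $\mu=\sin\theta/(\cos\alpha\sin\beta)$, which lies in $(0,1)$ because $\cos\alpha\sin\beta-\sin\theta=\sin\alpha\cos\beta>0$.
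From $\cos\alpha=\sin\theta\sin\beta+\cos\theta\cos\beta$ we get $1-\mu\sin^2\beta=\cos\theta\cos\beta/\cos\alpha$, and so $f(\cos^2\beta)=\mu\cos\alpha\cos\beta/\cos\theta$. Therefore
\[
\eps+(1-\eps)f(\cos^2\beta)=\mu\cos\alpha\,(\sin\theta\sin\beta+\cos\theta\cos\beta)=\mu(1-\gamma).
\]
Since $f$ is strictly increasing, comparison with Eq.~(\ref{eq:refined}) gives $y\geq\cos^2\beta$, that is, $x\geq B(\gamma,\eps)$.
\end{proof}

Finally we construct schemes that match this bound.
At $\gamma=\eps=0$ the quantum one-time pad~\cite{BR03,AMTW00} already does so.
For other errors, we apply a fresh pad and append an imperfect encryption of its label.

\begin{theorem}\label{thm:optimal}
Fix $\gamma,\eps\geq0$ with $0<\gamma+\eps<1$.
As $n\to\infty$, there are encryption schemes on $n$ qubits with $3n$-qubit ciphertexts, correctness error $\gamma+o(1)$, secrecy error $\eps+o(1)$ in the sense of Def.~\ref{def:secrecy}, and $|K|=4^n(B(\gamma,\eps)+o(1))$.
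\end{theorem}

\begin{proof}
Let $N=4^n$, $L=\lfloor N\cos^2\beta\rfloor$ and $|K|=\lceil(1-\eps)L\rceil$, with the key uniform on $\{0,\dots,|K|-1\}$.
Then $|K|/N\to B(\gamma,\eps)>0$, and $1\leq|K|\leq L<N$ for large $n$.
For $0\leq m<N$, split the $m$th Fourier basis vector of $\mathbb C^N$ as
\[
\ket{e_m}=\frac1{\sqrt N}\sum_{j=0}^{N-1}e^{2\pi ijm/N}\ket j=\sqrt{L/N}\,\ket{u_m}+\sqrt{1-L/N}\,\ket{w_m},
\]
where the unit vectors $\ket{u_m}$ and $\ket{w_m}$ are supported on $j<L$ and $j\geq L$, respectively.
Let $U_k$ multiply $\ket j$ by $e^{2\pi ijk/L}$ if $j<L$ and fix it otherwise.
For each $m$, the vectors $U_k\ket{u_m}$, $k\in K$, are orthonormal; let $\Pi_m$ project onto their span.
List the $n$-qubit Pauli operators as $W_0,\dots,W_{N-1}$, and define
\[
\enc_k(\tau)=\frac1N\sum_mU_k\ket{\psi_m}\bra{\psi_m}U_k^\dag\ot W_m\tau W_m^\dag,\qquad
\ket{\psi_m}=\cos\theta\ket{u_m}+\sin\theta\ket{w_m}.
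\]

To decrypt, apply $U_k^\dag$ to the first register, measure it in the Fourier basis to obtain $m'$, and apply $W_{m'}^\dag$ to the second register.
For every $k$ and $m$, the outcome is $m'=m$ with probability
\[
q=\left(\sqrt{L/N}\cos\theta+\sqrt{1-L/N}\sin\theta\right)^2\longrightarrow\cos^2(\beta-\theta)=1-\gamma .
\]
So $\dec_k\circ\enc_k$ is a mixture of quantum operations in which the identity has weight $q$, and the scheme has correctness error $1-q=\gamma+o(1)$.

For secrecy, average the first register over the key with $m$ fixed. The result is
\[
\omega_m=\frac{1-\eps}{|K|}\Pi_m+\eps\ket{w_m}\bra{w_m}+\sqrt{\eps(1-\eps)}\,\big(\ket{v_m}\bra{w_m}+\ket{w_m}\bra{v_m}\big),
\]
where $\ket{v_m}=|K|^{-1}\sum_kU_k\ket{u_m}$ has norm $|K|^{-1/2}$.
Let $\Omega_0=L^{-1}\sum_{j<L}\ket j\bra j$.
Since $|K|\geq(1-\eps)L$, the operator $\Omega_0-(1-\eps)\Pi_m/|K|$ is positive semidefinite, and its trace is $\eps$.
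The triangle inequality now gives
\[
\trnorm{\omega_m-\Omega_0}\leq\eps/2+\eps/2+|K|^{-1/2}=\eps+o(1),
\]
uniformly in $m$. Hence $\enc(\rho_{ME})=\frac1N\sum_m\omega_m\ot W_m\rho_{ME}W_m^\dag$ is within $\eps+o(1)$ of
\[
\Omega_0\ot\frac1N\sum_mW_m\rho_{ME}W_m^\dag=\Omega_0\ot\frac{\I_M}{2^n}\ot\rho_E .
\]
This is Def.~\ref{def:secrecy} with $\Omega=\Omega_0\ot\I_M/2^n$.
\end{proof}

\section{Discussion}\label{sec:discussion}

We derived the quantum Shannon impossibility of~\cite{LC19} from one explicit test.
The proofs of Theorems~\ref{thm:main} and~\ref{thm:sharp} use secrecy and correctness only for a maximally-entangled input, and correctness only on average over the key.

Lai and Chung noted that Eq.~(\ref{eq:LC}) is weaker than Eq.~(\ref{eq:DD}) at $\gamma=0$, and traced the loss to the conversions between fidelity and trace distance.
Theorem~\ref{thm:sharp} removes this loss.
For general $\gamma$, however, a term of order $\sqrt\eps$ cannot be avoided.
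Take $0<\eps<1/2$ and choose $\gamma$ so that $\beta=\pi/4$. The schemes of Theorem~\ref{thm:optimal} then have
\[
1-\gamma=\tfrac12+\sqrt{\eps(1-\eps)},\qquad |K|/4^n\longrightarrow\tfrac12(1-\eps).
\]
Thus there is no constant $c$ for which $|K|\geq4^n(1-\gamma-c\eps)$ holds for all schemes.
The same is true for pairwise secrecy, since Def.~\ref{def:secrecy} implies it with error $2\eps$, but we have not determined the exact optimum under that definition.

The square root is an effect of noncommutativity.
If the $P_k$ commute, the test $T=\min(S,\I)$ satisfies $P_k\leq T\leq S$, and the same argument gives the linear bound $|K|\geq4^n(1-\gamma-\eps)$.

\end{document}
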